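# Joint Rates from Separate Encoders for Tasks with a Shared Rademacher-Haar Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

Tasks that are read out from a common feature can be stored more cheaply together than one at a time. Dittrich, Potocki, and Grohs proved a gap of order $M$ in the uniform norm for $M$ orthogonal readouts of a Rademacher-Haar wavelet series. Their joint codec has two advantages over a separate one: its encoder sees all tasks, and its decoder reads all bits. We ask which of the two produces the gap.

For this feature, it is the decoder. Given arbitrary bounded heads, one can compress each task on its own and then delete bits at fixed positions without losing information. For every $k\in\mathbb N$, the remaining bits achieve error $4k\varepsilon$ with at most $1+1/k$ times the optimal joint length at error $\varepsilon$. The bound is deterministic and independent of $M$, and the order $1/k$ is optimal. For continuous heads, a factor $3$ in the error suffices with no additional bits. For the Sawtooth-Walsh heads there is no loss at all, and we determine the optimal errors exactly.

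The proofs use that the Rademacher-Haar class is a group whose finite truncations are $2$-groups. For cosets in such groups we prove a one-shot, zero-error Slepian-Wolf theorem without redundancy. Among finite groups, redundancy-free separate encoding characterizes nilpotency. For the analogous feature in base $4^M$, a gap of $(M+1)/4$ in the number of bits survives joint decoding.

**Keywords:** Multitask Learning, Approximation Theory, Metric Entropy, Distributed Coding, Haar Wavelet

## 1 Introduction

A multi-head model computes one representation and derives several outputs from it. One argument for this design is storage, since the representation has to be described only once. Dittrich et al. (2026) made this argument rigorous for targets
$$(f_0\circ g,\ldots,f_{M-1}\circ g),$$
where the heads $f_i$ are fixed and the feature $g$ is an unknown Rademacher-Haar wavelet series. For their orthogonal Sawtooth-Walsh heads, the best joint codec is asymptotically at least $M/4$ times more accurate than the best separate codec with the same number of bits.

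This comparison changes two things at once. Joint encoding requires access to all tasks when the description is produced, which is impossible if the tasks belong to parties who do not exchange data. Joint decoding only requires that the finished descriptions be stored together. It is therefore natural to ask how much of the benefit remains when the tasks are encoded in isolation and only the decoder is shared.

The difficulty is that the $i$-th encoder sees $f_i\circ g$ and not $g$. If $f_i$ has symmetries, as sawtooth and trigonometric functions do, the encoder cannot tell which part of the range of $g$ it is looking at. It then has no evident way of knowing which of its bits the other tasks already supply.

### 1.1 Contributions

We call a codec *distributed* if it has one encoder per task and a single decoder. Let $N_{\rm dist}(\varepsilon)$ and $N_{\rm joint}(\varepsilon)$ be the least total numbers of bits with which distributed and joint codecs reach worst-case uniform error $\varepsilon$. Clearly $N_{\rm joint}\le N_{\rm dist}$. Theorems 6 and 7 give the following converse.

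**Theorem 1 (Informal).** *For any number of bounded heads on a Rademacher-Haar feature, every $\varepsilon>0$, and every $k\in\mathbb N$,*
$$N_{\rm dist}(4k\varepsilon)\le\Big(1+\frac1k\Big)N_{\rm joint}(\varepsilon).$$
*This becomes false if $1/k$ is replaced by $1/(160k)$. For continuous heads, $N_{\rm dist}(3\varepsilon)\le N_{\rm joint}(\varepsilon)$. For the Sawtooth-Walsh heads and small $\varepsilon$, the two quantities are equal.*

The codecs have a simple form. Each task receives a scalar codec that is designed without knowledge of the other heads. Once the list of heads is known, each codeword is shortened by deleting bits, at positions that do not depend on $g$. For the Sawtooth-Walsh heads with $M=2^L$, this turns an optimal separate description of length $M(2^K-M)$ into an optimal joint description of length $2^K-1$, for every $K\ge L+2$.

The proof has an algebraic and an analytic part. The algebraic part (Theorem 11) determines all bit budgets with which cosets in a finite $p$-group can be encoded separately and recovered exactly. The analytic part quantizes each head on its own in such a way that almost all approximate symmetries of the full tuple become exact.

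The conclusion depends on the feature. Redundancy-free separate encoding of cosets is always possible in a finite group if and only if the group is nilpotent (Theorem 13). If the binary digits of the feature are replaced by digits in base $4^M$, there are orthonormal heads for which joint decoding alone saves at most a factor $4$, while joint coding saves at least $(M+1)/4$ (Theorem 14).

All statements concern description length. We make no claims about running time or learning from samples.

### 1.2 Related work

The closest work is Dittrich et al. (2026), from which we take the feature class, the Sawtooth-Walsh heads, and the notions of joint and separate coding. They treat that one family of heads and do not consider distributed codecs. Other recent information-theoretic analyses of multitask representations (Khan, 2026; Stiles and Wornell, 2026) ask how a shared encoder should serve several tasks.

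Separate encoding with joint decoding goes back to Slepian and Wolf (1973). They showed that it attains the joint entropy for long blocks of i.i.d. data with vanishing error probability. Our setting differs in two ways, and each of them usually causes a loss.

First, reconstruction is lossy. In that case separate encoders need a larger rate even for Gaussian sources (Wagner et al., 2008).

Second, the guarantee is deterministic and holds in the worst case, which leads to graph coloring problems (Witsenhausen, 1976; Orlitsky, 1990; Koulgi et al., 2003). The Slepian-Wolf bounds are then unattainable already for strings at bounded Hamming distance; see Chumbalov and Romashchenko (2015). Bauwens and Zimand (2019) attain the bounds for arbitrary strings, with randomized encoders, a positive failure probability, and a polylogarithmic overhead per encoder. Ma and Cheng (2013) construct perfect deterministic codes for certain translation-invariant sources over finite fields. Theorem 11 needs neither randomness nor overhead, and it covers nonabelian sources. For linear sources it reduces to familiar linear algebra.

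Several ingredients are borrowed. Cosets as correlated sources appear in Chan and Yeung (2002), and digits along a subgroup chain in Sims (1970). Interleaving the digits of different encoders is the idea of source splitting (Rimoldi and Urbanke, 1997) and of monotone chain rules (Arıkan, 2012). The connection between Haar analysis and tree automorphisms is developed by Foote et al. (2000). Adaptive dyadic partitions are a standard tool for entropy bounds (Birman and Solomyak, 1967; Cohen et al., 2001). The lower bound in Theorem 14 adapts the league problem of Orlitsky (1990). We are not aware of an earlier comparison of distributed and joint metric entropy for compositional classes, or of the characterization in Theorem 13.

## 2 Preliminaries and Notation

We write $[M]=\{0,\ldots,M-1\}$ and $\operatorname{ld}=\log_2$. For $F\in L^\infty([0,1];\mathbb R^M)$, let $\|F\|=\max_i\|F_i\|_{L^\infty}$ and $F_S=(F_i)_{i\in S}$. Suprema, infima, ranges, and oscillations of functions are essential ones. For $n\in\mathbb N_0^M$ and $S\subset[M]$, let $n(S)=\sum_{i\in S}n_i$ and $S^c=[M]\setminus S$.

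**Definition 2 (Codecs).** An $N$-bit codec for $\mathcal F\subset L^\infty([0,1];\mathbb R^M)$ consists of maps $E:\mathcal F\to\{0,1\}^N$ and $D:\{0,1\}^N\to L^\infty([0,1];\mathbb R^M)$. Its error is $\sup_{h\in\mathcal F}\|h-D(E(h))\|$.

Up to a null set, we identify $x\in[0,1]$ with its binary digits $x_0x_1\ldots$

**Definition 3 (Nodes and Tree Automorphisms).** A *node* is a finite binary word $v$, identified with the dyadic interval of points that begin with $v$. Its depth is its length, and its children are $v0$ and $v1$. We write $F^v(t)=F(vt)$ for the rescaled restriction of $F$ to $v$.

The automorphism group $\Gamma$ of the binary tree consists of the maps
$$\tau(x)_l=x_l\oplus a(x_0\ldots x_{l-1}),\qquad l\ge0,$$
where $a$ assigns a bit to each node. The subgroup $\Gamma_d$ consists of those maps for which $a$ vanishes at all depths $\ge d$. The *orbit* of $F$ is $\mathcal O(F)=\{F\circ\tau:\tau\in\Gamma\}$.

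Every $\tau\in\Gamma$ preserves Lebesgue measure and permutes the nodes of each depth. The group $\Gamma_d$ has order $2^{2^d-1}$. A *step function* is a function that is constant on all nodes of some depth $d$. Its orbit is already obtained from $\Gamma_d$.

## 3 Separate Encoding at the Joint Rate

We first define the coding schemes and the targets and state the main results. Section 3.1 gives lower bounds for joint coding, and Section 3.2 constructs distributed codecs. Sections 3.3 and 3.4 combine the two.

**Definition 4 (Joint, Distributed, and Separate Coding).** A *joint* codec is an arbitrary codec. A *distributed* codec with budget $n\in\mathbb N_0^M$ has an encoder of the form
$$E(h)=(E_0(h_0),\ldots,E_{M-1}(h_{M-1})),\qquad E_i(h_i)\in\{0,1\}^{n_i}.$$
It is *separate* if, in addition, the $i$-th output of the decoder depends only on the $i$-th message.

We denote the least total numbers of bits for error at most $\varepsilon$ by
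$$N_{\rm joint}(\varepsilon)\le N_{\rm dist}(\varepsilon)\le N_{\rm sep}(\varepsilon),$$
with the value $\infty$ allowed. The optimal errors for given budgets are $\mathfrak D_{\rm joint}(N)$, $\mathfrak D_{\rm dist}(n)$, and $\mathfrak D_{\rm sep}(n)$.

A *puncturing* of a separate codec keeps a fixed set of bit positions that determines all other bits on $\mathcal F$. It is a distributed codec with the same error.

**Definition 5 (Rademacher-Haar Targets).** Let $\varphi=\chi_{[0,1/2)}-\chi_{[1/2,1)}$. The Rademacher-Haar class is
$$\mathcal G=\Big\{\sum_{l\ge0}\sum_{m\in[2^l]}\beta_{l,m}2^{-l-1}\varphi(2^l\cdot-m):\ \beta_{l,m}\in\{\pm1\}\Big\}.$$
For bounded Borel heads $f_i:[-1,1]\to\mathbb R$, the target class is $\mathcal F=\{(f_i\circ g)_{i\in[M]}:g\in\mathcal G\}$. We also call the rescaled functions $F_i(t)=f_i(2t-1)$ heads.

Let $L=\lceil\operatorname{ld}M\rceil$ and let $W$ be a Hadamard matrix of order $2^L$. The *Sawtooth-Walsh heads* are
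$$F_i\big(2^{-L}(j+s)\big)=\sqrt3\,W_{j,i}\,(2s-1),\qquad j\in[2^L],\ s\in[0,1).$$

**Theorem 6 (Separate Encoding).** *Let $M,k\in\mathbb N$ and $\varepsilon>0$, and let $\mathcal F$ be the target class of any $M$ bounded Borel heads.*

*(a) We have $N_{\rm dist}(4k\varepsilon)\le(1+1/k)\,N_{\rm joint}(\varepsilon)$.*

*(b) If the heads are continuous, then $N_{\rm dist}(3\varepsilon)\le N_{\rm joint}(\varepsilon)$.*

*(c) Let $\nu(\varepsilon)$ be the number of nodes on which some $F_i$ both has oscillation greater than $2\varepsilon$ and fails to be monotone. Then $N_{\rm dist}(\varepsilon)\le N_{\rm joint}(\varepsilon)+\nu(\varepsilon)$.*

*Whenever one of these bounds is finite, it is achieved by puncturing a separate codec whose $i$-th component depends only on $f_i$, $\varepsilon$, and $k$. Moreover:*

*(d) For every $k$, there are finitely many orthonormal step heads and an $\varepsilon>0$ such that*
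$$N_{\rm dist}(4k\varepsilon)>\Big(1+\frac1{160k}\Big)N_{\rm joint}(\varepsilon).$$

Part (c) gives equality for monotone heads. For Lipschitz, piecewise monotone heads, such as the trigonometric and Legendre systems, only $O(\log(1/\varepsilon))$ depths contribute to $\nu$, each with boundedly many nodes. The loss is then $O(\log(1/\varepsilon))$ bits, while Lemma 10(iii) shows that $N_{\rm joint}(\varepsilon)\gtrsim1/\varepsilon$ unless all heads are constant.

The example in (d) loses one bit out of $O(k)$. In particular, (b) fails without continuity, whichever constant replaces $3$.

If some head has no symmetries, its encoder can recover $g$ and send the whole joint description, so $N_{\rm dist}=N_{\rm joint}$ trivially. The point of the theorem is that it covers all heads and uses only quantized single-task descriptions. For the Sawtooth-Walsh heads, the bits can moreover be divided among the tasks almost arbitrarily.

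**Theorem 7 (Exact Errors for Sawtooth-Walsh Heads).** *Let $n\in\mathbb N^M$ satisfy $n_i\ge2^L-M+1$ for all $i$, and let $N=n([M])\ge2^{L+1}-1$. For the Sawtooth-Walsh heads,*
$$\mathfrak D_{\rm dist}(n)=\mathfrak D_{\rm joint}(N)=\sqrt3\,2^{L-\lfloor\operatorname{ld}(N+1)\rfloor},\qquad
\mathfrak D_{\rm sep}(n)=\sqrt3\,2^{L-\lfloor\operatorname{ld}(\min_in_i+2^L)\rfloor}.$$

For example, let $M=2^L\ge2$ and give each task the same budget of at least $M$ bits. Allowing a joint decoder then improves the error by a factor of either $M/2$ or $M$, and allowing a joint encoder as well changes nothing.

### 3.1 Properties of the Rademacher-Haar Class

Dittrich et al. (2026) observe that each feature permutes dyadic intervals. We need that the features together form a group.

**Lemma 8 (Group Structure).** *We have $\mathcal G=\{2\tau-1:\tau\in\Gamma\}$, and hence $\mathcal F=\mathcal O(F)$. If the $F_i$ are orthonormal in $L^2([0,1])$, so are the coordinates of every target.*

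*Proof.* Index the signs by nodes and write $\beta_v=-(-1)^{a(v)}$. At the point $x$, with $v=x_0\ldots x_{l-1}$, level $l$ of the series contributes
$$\beta_v(-1)^{x_l}2^{-l-1}=(2\tau(x)_l-1)2^{-l-1}.$$
Summing over $l$ gives $2\tau(x)-1$. The last claim holds because $\tau$ preserves measure. ∎

Write $(\phi,\psi)$ for the function whose rescaled left and right halves are $\phi$ and $\psi$. By Definition 3,
$$\mathcal O(F^v)=\big\{(\phi,\psi),\ (\psi,\phi):\ \phi\in\mathcal O(F^{v0}),\ \psi\in\mathcal O(F^{v1})\big\}.\tag{1}$$
Whether the order of the halves matters is measured by the *asymmetry*
$$\alpha_F(v)=\inf_{\tau\in\Gamma}\|F^{v0}\circ\tau-F^{v1}\|,$$
which is the distance between the two orbits on the right of (1). Automorphisms preserve ranges, so the ranges of $F_i$ on $v0$ and $v1$ have Hausdorff distance at most $\alpha_F(v)$. In particular,
$$\alpha_F(v)\ge\max\Big\{\big|\sup_{v0}F_i-\sup_{v1}F_i\big|,\ \big|\inf_{v0}F_i-\inf_{v1}F_i\big|\Big\}.\tag{2}$$

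The next lemma is the classical count of the arrangements of a labeled binary tree.

**Lemma 9 (Orbit Size).** *For a step function $\tilde F$, the number $r(\tilde F):=\operatorname{ld}|\mathcal O(\tilde F)|$ equals the number of nodes with $\alpha_{\tilde F}(v)>0$.*

*Proof.* The two orbits on the right of (1) are finite. They coincide if $\alpha_{\tilde F}(v)=0$ and are disjoint otherwise. Thus $|\mathcal O(\tilde F^v)|$ is the product of their sizes in the first case, and twice that product in the second. Induction from the leaves gives the claim. ∎

Now fix $\varepsilon>0$ and call a set *separated* if its elements have pairwise distances greater than $2\varepsilon$. Let $\lambda(v)$ be the binary logarithm of the supremum of the sizes of finite separated subsets of $\mathcal O(F^v)$. Put
$$A=\{v:\alpha_F(v)>2\varepsilon\}.$$

**Lemma 10 (Packing Bounds).**

*(i) For every node, $\lambda(v)\ge\lambda(v0)+\lambda(v1)+\chi_A(v)$.*

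*(ii) Let $\mathcal W$ be a finite family of pairwise disjoint nodes. Let $A'\subset A$ be finite, with no member contained in a member of $\mathcal W$. Then*
$$N_{\rm joint}(\varepsilon)\ge\lambda(\emptyset)\ge|A'|+\sum_{w\in\mathcal W}\lambda(w).$$
*In particular, $|A|\le N_{\rm joint}(\varepsilon)$.*

*(iii) If the range of some $F_i$ on $v$ contains $m$ separated values, then $\lambda(v)\ge m-1$.*

*Proof.* (i) Take separated families for the two children. The functions $(\phi,\psi)$ formed from them are separated, and so are the functions $(\psi,\phi)$. If $v\in A$, a function of the first kind and one of the second kind differ by more than $2\varepsilon$ on the left half.

(ii) Separated targets need different codewords, which gives the first inequality. For the second, apply (i) at every node that contains a member of $A'$ or strictly contains a member of $\mathcal W$.

(iii) Choose $\eta>0$ such that the values $y_1,\ldots,y_m$ have distances greater than $2\varepsilon+2\eta$. By the Lebesgue density theorem, there are distinct nodes $u_1,\ldots,u_m\subset v$ of a common depth such that $|F_i-y_j|<\eta$ on more than half of $u_j$. Two such portions overlap after rescaling, so $\|F^{u_j}-F^{u_{j'}}\|>2\varepsilon$ for $j\ne j'$.

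We claim the following for every node $w$ that contains $s\ge1$ of the $u_j$. The orbit $\mathcal O(F^w)$ contains $2^{s-1}$ separated functions, each of which has moved one of these $u_j$ rigidly to the leftmost position.

This is clear for $w=u_j$. If only one child of $w$ contains some of the $u_j$, place that child on the left and use induction. If both children do, say $s_0$ and $s_1$ of them, combine their families in both orders. This gives $2\cdot2^{s_0-1}2^{s_1-1}=2^{s-1}$ functions. Two of them with the same order are separated by induction, and two with different orders begin with different $u_j$. Taking $w=v$ proves (iii). ∎

### 3.2 Bounds for Distributed Coding

Knowing $\tilde F_i\circ\tau$ is the same as knowing the coset $H_i\tau$ of the stabilizer $H_i$ of $\tilde F_i$. We therefore solve the coding problem for cosets first.

Let $p$ be a prime and $G$ a finite $p$-group with subgroups $H_0,\ldots,H_{M-1}$. Put $H_S=\bigcap_{i\in S}H_i$, with $H_\emptyset=G$. Maximal subgroups of a $p$-group are normal and have index $p$. Hence we can fix, separately for each $i$, a chain
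$$G=U_{i,0}>U_{i,1}>\cdots>U_{i,\ell_i}=H_i$$
in which each term is normal of index $p$ in the previous one. Inside each right coset of $U_{i,j-1}$, number the $p$ right cosets of $U_{i,j}$ arbitrarily. The number given to $U_{i,j}\tau$ is the $j$-th *digit* of task $i$. The $\ell_i$ digits encode $H_i\tau$ bijectively.

**Theorem 11 (Exact Slepian-Wolf Theorem for $p$-Groups).** *For $n\in\mathbb N_0^M$, the following are equivalent.*

1. *There are maps $c_i:G\to[p]^{n_i}$, with $c_i(\tau)$ depending only on $H_i\tau$, that together determine $H_{[M]}\tau$.*
2. *For all $S\subset[M]$, we have $n(S)\ge\log_p[H_{S^c}:H_{[M]}]$.*
3. *One can select at most $n_i$ digit positions for each task $i$ such that, for every $\tau$, the selected digits determine $H_{[M]}\tau$.*

*These conditions hold for some $n$ with $n([M])=\log_p[G:H_{[M]}]$.*

The idea is that the decoder always knows a coset. Given that coset, the next digit of a task is either determined or takes all $p$ values equally often. Which case occurs does not depend on $\tau$.

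*Proof.* Clearly 3 implies 1. Assume 1 and let $\tau$ range over $H_{S^c}$. The messages outside $S$ are constant, so the messages in $S$ must distinguish $[H_{S^c}:H_{[M]}]$ cosets. This gives 2.

To deduce 3 from 2, we prove a more general claim. Let $I\subset[M]$, let $0\le j_i\le\ell_i$ for $i\in I$, and let $K$ be a subgroup of $G$ contained in every $U_{i,j_i}$, $i\in I$. Suppose that $n\in\mathbb N_0^I$ satisfies
$$n(S)\ge h(S):=\log_p[K\cap H_{I\setminus S}:K\cap H_I]\qquad\text{for all }S\subset I.\tag{3}$$
Then $K\tau$, together with at most $n_i$ digits at fixed positions for each $i\in I$, determines $(K\cap H_I)\tau$. The case $I=[M]$, $j_i=0$, $K=G$ is statement 3.

We use induction on $|I|+\sum_{i\in I}(\ell_i-j_i)$. If $h(I)=0$ there is nothing to prove, so assume $h(I)>0$.

*Case 1: equality holds in (3) for some nonempty proper $S\subset I$.* Put $R=I\setminus S$. For $B\subset R$,
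$$n(B)\ge h(B\cup S)-h(S)=\log_p[K\cap H_{R\setminus B}:K\cap H_R].$$
By induction, the tasks in $R$ let us recover $(K\cap H_R)\tau$. For the index set $S$ and the subgroup $K\cap H_R$, the required inequalities are exactly the inequalities (3) for subsets of $S$. A second application of the induction hypothesis recovers $(K\cap H_I)\tau$.

*Case 2: inequality (3) is strict for every nonempty proper $S$.* Choose $i\in I$ with $K\not\le H_i$. Then $j_i<\ell_i$, and we put $U=U_{i,j_i+1}$. If $K\le U$, increase $j_i$ and apply induction.

Otherwise $K'=K\cap U$ has index $p$ in $K$, because $U$ is normal of index $p$ in $U_{i,j_i}\ge K$. Moreover $n_i\ge1$. This follows from strictness if $|I|>1$, and from $h(I)>0$ if $|I|=1$. Select digit $j_i+1$ of task $i$. The coset $K\tau$ determines $U_{i,j_i}\tau$, so together with this digit it determines $U\tau$ and $K'\tau=K\tau\cap U\tau$.

Now replace $K$ by $K'$, decrease $n_i$ by one, and increase $j_i$ by one. Since $K'\cap H_I=K\cap H_I$, no value $h(S)$ increases, and $h(I)$ drops by one. The inequalities for nonempty proper $S$ had integer slack at least one. So (3) still holds, and induction proves the claim.

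Finally, take $n_i=\log_p[H_{[i]}:H_{[i+1]}]$. These numbers have the stated sum. They satisfy 2 because
$$[H_{S^c}:H_{[M]}]=\prod_{i\in S}[H_{S^c\cup[i]}:H_{S^c\cup[i+1]}]\le\prod_{i\in S}[H_{[i]}:H_{[i+1]}].\qquad∎$$

Call $\tilde F_i$ *compatible* with $F_i$ if $F_i\circ\tau=F_i$ implies $\tilde F_i\circ\tau=\tilde F_i$ for all $\tau\in\Gamma$. Then $\tilde F_i\circ\tau$ is determined by $F_i\circ\tau$, so the $i$-th encoder can form it.

**Corollary 12 (Puncturing).** *Let $\tilde F_i$ be a step function compatible with $F_i$ for each $i\in[M]$. Then $\mathcal F$ has a separate codec with error $\|F-\tilde F\|$ whose $i$-th component has $r(\tilde F_i)$ bits and depends only on $F_i$ and $\tilde F_i$. It can be punctured to fit any budget with*
$$n(S)\ge r(\tilde F)-r(\tilde F_{S^c})\qquad\text{for all }S\subset[M],$$
*where $r(\tilde F_\emptyset)=0$. In particular, it can be punctured to $r(\tilde F)$ bits in total.*

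*Proof.* Let $\tilde F_i$ have depth $d_i$. Encode $\tilde F_i\circ\tau$ by its digits along a chain from $\Gamma_{d_i}$ to the stabilizer of $\tilde F_i$. For $d=\max_id_i$, pull these chains back to $\Gamma_d$ under the homomorphisms given by the action on the first $d_i$ digits of $x$. Apply Theorem 11 with $p=2$, using $\operatorname{ld}[\Gamma_d:H_S]=r(\tilde F_S)$. ∎

### 3.3 Proof of Theorem 6

*Proof of (a).* Assume that $N=N_{\rm joint}(\varepsilon)$ is finite, so that $|A|\le N$. Rounding to a fixed grid could turn many nearly symmetric nodes into asymmetric ones. We therefore place the quantization thresholds only in gaps of the range.

Let $Y_i(v)$ be the range of $F_i$ on $v$. Cutting this compact set at each gap longer than $2\varepsilon$ divides it into finitely many *clusters*. Let $R_i$ be the set of nodes $v$ for which some cluster of $Y_i(v)$ has diameter greater than $8k\varepsilon$, and put $R=\bigcup_iR_i$. Each $R_i$ is closed under passing to ancestors.

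*Step 1: $|R\setminus A|\le N/k$.* Let $v\in R_i\setminus A$, and let $J$ be the convex hull of a cluster of $Y_i(v)$ with diameter greater than $8k\varepsilon$. Every point of $J$ is within $\varepsilon$ of $Y_i(v)=Y_i(v0)\cup Y_i(v1)$. Since $v\notin A$, the sets $Y_i(v0)$ and $Y_i(v1)$ have Hausdorff distance at most $2\varepsilon$. So every point of $J$ is within $3\varepsilon$ of each of them.

The interval $J$ contains $k+1$ points with spacing greater than $8\varepsilon$. Hence each of the two ranges contains $k+1$ separated values, and Lemma 10(iii) gives $\lambda(v0),\lambda(v1)\ge k$.

Let $B\subset R\setminus A$ be finite and nonempty. Among all children of members of $B$, take those that are minimal under inclusion. They are pairwise disjoint, and they are the leaves of a finite tree that branches at every member of $B$. So there are at least $|B|+1$ of them. Lemma 10(ii) yields $k(|B|+1)\le N$, which proves Step 1. In particular, $R$ is finite.

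*Step 2: quantization.* The maximal nodes outside $R_i$ form a finite partition of $[0,1)$. On such a node $u$, let $\tilde F_i(x)$ be the midpoint of the convex hull of the cluster of $Y_i(u)$ that contains $F_i(x)$. Then $\|F-\tilde F\|\le4k\varepsilon$.

If $F_i\circ\tau=F_i$, then $Y_i(\tau v)=Y_i(v)$ for every node $v$. Thus $\tau$ preserves the partition and the clusters, so $\tilde F_i$ is compatible with $F_i$.

*Step 3: exact symmetries.* Let $v\notin A\cup R$. For each $i$, the node $v$ lies in one maximal node $u_i$ outside $R_i$. There are finitely many clusters, so there is an $\eta>0$ such that distinct clusters of each $Y_i(u_i)$ are more than $2\varepsilon+\eta$ apart. Choose $\tau$ with $\|F^{v0}\circ\tau-F^{v1}\|<2\varepsilon+\eta$. In every coordinate, these two functions lie in the same cluster almost everywhere. Therefore
$$\tilde F^{v0}\circ\tau=\tilde F^{v1}.$$

In particular, the Haar coefficients of $\tilde F$ vanish outside the finite set $A\cup R$, so $\tilde F$ is a step function. Lemma 9 gives
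$$r(\tilde F)\le|A|+|R\setminus A|\le(1+1/k)N,$$
and Corollary 12 completes the proof. ∎

*Proof of (b) and (c).* For $\eta>0$, let $T_i(\eta)$ be the set of nodes on which $F_i$ has oscillation greater than $2\eta$, and let $T(\eta)=\bigcup_iT_i(\eta)$. Suppose that $T(\eta)$ is finite. On each maximal node outside $T_i(\eta)$, let $\tilde F_i$ be the average of the supremum and infimum of $F_i$. This is a compatible step function with error at most $\eta$. The tuple $\tilde F$ is constant on every node outside $T(\eta)$, so Lemma 9 and Corollary 12 give
$$N_{\rm dist}(\eta)\le|T(\eta)|.\tag{4}$$

For (b), the tree $T=T(3\varepsilon)$ is finite by uniform continuity, and we may assume that it is nonempty. Let $t(v)$ be the number of its nodes contained in $v$. We prove $\lambda(v)\ge t(v)+1$ for $v\in T$ by induction from the leaves.

- If $v$ is a leaf, some range on $v$ is an interval longer than $6\varepsilon$. It contains three separated values, so $\lambda(v)\ge2$.
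- If both children lie in $T$, then $\lambda(v)\ge t(v0)+t(v1)+2=t(v)+1$.
- If exactly one child $w$ lies in $T$, choose $F_i$ with oscillation greater than $6\varepsilon$ on $w$. If its oscillation on the other child $u$ exceeds $2\varepsilon$, then $\lambda(u)\ge1$. Otherwise $v\in A$ by (2). In both cases $\lambda(v)\ge\lambda(w)+1\ge t(v)+1$.

Thus $|T|\le N_{\rm joint}(\varepsilon)$, and (4) proves (b).

For (c), assume that the right-hand side is finite and put $T=T(\varepsilon)$. Let $v\in T$ be a node that is not a leaf and is not counted by $\nu(\varepsilon)$. Some $F_i$ has oscillation greater than $2\varepsilon$ on a child of $v$, and is therefore monotone on $v$. For a monotone function, the right-hand side of (2) is at least the oscillation on either child. Hence $v\in A$.

Since $A$ and $\nu(\varepsilon)$ are finite, so is $T$. Each leaf of $T$ has $\lambda\ge1$. Lemma 10(ii) gives $N_{\rm joint}(\varepsilon)\ge|T|-\nu(\varepsilon)$, and (4) proves (c). ∎

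*Proof of (d).* Choose $q=2^d$ with $40k\le q<80k$. Label the nodes of depth $d+1$ by $(s,y)\in\{0,1\}\times\mathbb Z_q$, where
$$s=x_0,\qquad y=\sum_{l=1}^dx_l2^{l-1}.$$
Carries affect only later digits, so every map $(s,y)\mapsto(s\oplus e,\,y+a_s)$ lies in $\Gamma_{d+1}$.

For each odd $c$ with $0<c<q/2$, take as heads the real and imaginary parts of
$$\sqrt2\,\exp\big(2\pi\mathrm i(cy+s)/q\big).$$
They are orthonormal by the orthogonality of the characters of $\mathbb Z_q$.

Let $\sigma(s,y)=(1-s,y)$ and $\varepsilon=9/(2q)$. Then $\|F\circ\sigma-F\|\le2\sqrt2\pi/q<2\varepsilon$. The midpoint of $F\circ\tau$ and $F\circ\sigma\tau$ approximates both within $\varepsilon$. Since $|\Gamma_{d+1}|=2^{2q-1}$, we obtain
$$N_{\rm joint}(\varepsilon)\le2q-2.$$

Next, if $y\ne y'$, some head differs by at least $1$ at $(s,y)$ and $(s',y')$. To see this, let $2^j$ be the largest power of two dividing $y-y'$. As $c$ runs through the odd residues, $c(y-y')$ runs through all odd multiples of $2^j$ modulo $q$. One of these, namely $q/2$ or $q/2-2^j$, lies in $[q/4,q/2]$. Replacing $c$ by $q-c$ if necessary, we find one of our frequencies whose two phases are at least $2\pi(1/4-1/q)\ge\pi/3$ apart on the circle. The complex values then differ by at least $\sqrt2$, so their real or imaginary parts differ by at least $1$.

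Suppose that a distributed codec has at most $2q-2$ bits and error at most $4k\varepsilon<1/2$. If $\tau,\tau'\in\Gamma_{d+1}$ produce the same messages, then $\|F\circ\tau'\tau^{-1}-F\|<1$. So $\tau'\tau^{-1}$ preserves $y$, and it must be the identity or $\sigma$. By counting, every tuple of messages is shared by exactly one pair $\{\tau,\sigma\tau\}$. Thus every message is invariant under $\tau\mapsto\sigma\tau$.

The heads of frequency $c$ are fixed by the involution $\sigma_c$ that exchanges $(0,y)$ and $(1,y-c^{-1})$. Their messages are therefore also invariant under $\tau\mapsto\sigma_c\tau$, and hence under left multiplication by
$$\rho=(\sigma\sigma_c)^c:\qquad(0,y)\mapsto(0,y-1),\quad(1,y)\mapsto(1,y+1).$$
The map $\rho$ does not depend on $c$. So $\rho$ and the identity produce the same messages, although $\rho\notin\{\mathrm{id},\sigma\}$. This contradiction shows that $N_{\rm dist}(4k\varepsilon)\ge2q-1$. The claim follows from $2q-2<160k$. ∎

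### 3.4 Proof of Theorem 7

*Proof.* For $K\ge L$, put $\varepsilon_K=\sqrt3\,2^{L-K}$. On every node of depth $K$, each head is affine with oscillation $2\varepsilon_K$.

*Lower bounds.* Let $0<\varepsilon<\varepsilon_K$. Every node of depth $K$ has $\lambda\ge1$, and by (2) every node of depth $L,\ldots,K-1$ lies in $A$. This holds for the full tuple and for each single head. By Lemma 10(ii), each single task needs at least $2^{K+1}-2^L$ bits for error $\varepsilon$.

For the full tuple, consider also a node $v$ of depth less than $L$. Two distinct rows of $W$ agree in exactly $2^{L-1}<M$ positions and differ in equally many. Among the first $M$ columns, they therefore agree in one and differ in another. Consequently, for $j\neq j'$ and real $z,z'$,
$$\max_{i\in[M]}|W_{j,i}z-W_{j',i}z'|=|z|+|z'|.$$
Every alignment of the two children of $v$ matches different rows, so $\alpha_F(v)\ge\sqrt3$. If $K\ge L+1$, this exceeds $2\varepsilon$, and Lemma 10(ii) gives $N_{\rm joint}(\varepsilon)\ge2^{K+1}-1$.

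*Upper bounds.* Let $\tilde F$ be the average of $F$ on each node of depth $K$. Its coordinates are compatible with those of $F$, and $\|F-\tilde F\|=\varepsilon_K$.

The reflection $s\mapsto1-s$ lies in $\Gamma$ and changes the sign of the sawtooth. For a single head, the asymmetric nodes are therefore exactly those of depth $L,\ldots,K-1$, so $r(\tilde F_i)=2^K-2^L$. Taking $K=\lfloor\operatorname{ld}(\min_in_i+2^L)\rfloor$ in both bounds gives the formula for $\mathfrak D_{\rm sep}$.

Now take $K=\lfloor\operatorname{ld}(N+1)\rfloor\ge L+1$. Then $r(\tilde F)\le2^K-1\le N$. For nonempty $I\subset[M]$, the columns of $W$ indexed by $I$ have rank $|I|$. They thus contain $|I|$ pairwise nonproportional rows, so the functions $\tilde F_I^u$, with $u$ of depth $L$, belong to at least $|I|$ different orbits.

The number of these orbits is at most one plus the number of asymmetric nodes of depth less than $L$. This follows by induction, since the same orbits occur below both children of a symmetric node. Hence
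$$r(\tilde F_I)\ge2^K-2^L+|I|-1.$$
For nonempty proper $S\subset[M]$, we obtain
$$r(\tilde F)-r(\tilde F_{S^c})\le2^L-M+|S|\le n(S).$$
Corollary 12 gives $\mathfrak D_{\rm dist}(n)\le\varepsilon_K$. Since $N<2^{K+1}-1$, the lower bound gives $\mathfrak D_{\rm joint}(N)\ge\varepsilon_K$. Every distributed codec is a joint codec, so both are equalities. ∎

## 4 Beyond Dyadic Features

We now show that the preceding results use more than the presence of a shared feature. We begin with the algebraic step.

Say that a finite group $G$ *admits perfect separate encoding* if the following holds for every finite list of subgroups $H_i$, with intersection $H$. There are maps $c_i:G\to\mathcal A_i$, with $c_i(\tau)$ depending only on $H_i\tau$, that together determine $H\tau$ and satisfy
$$\prod_i|\mathcal A_i|=[G:H].$$

**Theorem 13 (Characterization of Nilpotency).** *A finite group admits perfect separate encoding if and only if it is nilpotent. If it is not nilpotent, the property already fails for two subgroups.*

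*Proof.* A finite nilpotent group is the direct product of its Sylow subgroups, and each subgroup is the product of its intersections with these factors. Apply Theorem 11 in each factor and combine the messages.

Conversely, suppose that perfect separate encoding is possible for every pair of subgroups. Let $H_0,H_1$ be Sylow $p$-subgroups. The messages give a bijection from the cosets of $H$ to $\mathcal A_0\times\mathcal A_1$. Every fiber of $c_i$ therefore has size $|G|/|\mathcal A_i|$. It is also a union of cosets of $H_i$, so $|\mathcal A_i|$ divides $[G:H_i]$ and is coprime to $p$.

It follows that $[G:H_0\cap H_1]$ is coprime to $p$, which forces $H_0=H_1$. Thus $G$ has a unique Sylow subgroup for each prime, and $G$ is nilpotent. ∎

The loss can be of the same order as the entire multitask gap. For $b\ge2$, write $x_0x_1\ldots$ for the digits of $x$ in base $b$, and let nodes be words over $[b]$. Let $\Gamma^{(b)}$ consist of the measure-preserving maps
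$$\tau(x)_l=\pi_{x_0\ldots x_{l-1}}(x_l),$$
where each $\pi_v$ is an arbitrary permutation of $[b]$. By Lemma 8, the features $2\tau-1$ form the $b$-adic analogue of $\mathcal G$.

**Theorem 14 (A Gap That Survives Joint Decoding).** *Let $M\in\mathbb N$ and $b=4^M$. There are $M$ bounded orthonormal heads such that the class $\{F\circ\tau:\tau\in\Gamma^{(b)}\}$ satisfies*
$$N_{\rm dist}(\varepsilon)\ge\frac{M+1}4\,N_{\rm joint}(\varepsilon)\ge\frac14\,N_{\rm sep}(\varepsilon)$$
*for all sufficiently small $\varepsilon$. Moreover, $N_{\rm joint}(\varepsilon)\asymp1/\varepsilon$, with constants depending on $M$.*

*Proof.* For $y<2^M$, let $a_i(y)$ be the $i$-th binary digit of $y$. Put $a_i(y)=0$ for the remaining $y\in[b]$. With a Hadamard matrix $W$ of order $b$, define
$$F_i(t)=\kappa\,W_{t_0,i}\sum_{l\ge1}b^{-l}a_i(t_l).$$
The digit $t_0$ is independent of the other digits, so the heads are orthogonal. They have equal norms, and we choose $\kappa>0$ to normalize them.

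Let $\theta_K=\kappa\sum_{l\ge K}b^{-l}$. For $2\varepsilon<\theta_1$, choose $K\ge1$ with $\theta_{K+1}\le2\varepsilon<\theta_K$. There are $V=b+\cdots+b^K\asymp1/\varepsilon$ nodes of depths $1,\ldots,K$.

*Joint coding.* Store $\pi_\emptyset$. At each of these $V$ nodes, store the digits $\pi_v^{-1}(y)$ for $1\le y<2^M$. This determines all signs and all terms with $l\le K$. Up to the known sign, each remaining sum lies in $[0,\theta_{K+1}]$, and we replace it by the midpoint. A digit takes $2M$ bits, so
$$N_{\rm joint}(\varepsilon)\le2Mb+2M(2^M-1)V\le M2^{M+1}V.\tag{5}$$

*Distributed coding.* Fix a task $i$. Divide $[2^M]$ into $2^{M-1}$ pairs $(y_j^0,y_j^1)$ that differ only in the $i$-th binary digit, with $a_i(y_j^e)=e$. Also divide $[b]$ into $2^{M-1}$ blocks $B_j$ of size $2^{M+1}$.

A *marking* $z$ chooses a digit $z_{v,j}\in B_j$ for every $j$ and every node $v$ of depth at least $1$. We call the children $vz_{v,j}$ marked, and put
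$$\phi_z(x)=\kappa\,W_{x_0,i}\sum_{l\ge1}b^{-l}\,\mathbf 1[x_0\ldots x_l\text{ is marked}].$$

Any two markings $z,z'$ can occur while all other tasks stay the same. To see this, take $\pi_\emptyset=\pi'_\emptyset=\mathrm{id}$. At every other node, choose $\pi_v$ with $\pi_v(z_{v,j})=y_j^1$ for all $j$, and with $\pi_v(z'_{v,j})=y_j^0$ whenever $z'_{v,j}\ne z_{v,j}$. Let $\pi'_v$ be $\pi_v$ followed by the exchange of $y_j^0$ and $y_j^1$ for the latter indices $j$. These exchanges leave $a_{i'}$ unchanged for $i'\ne i$. The resulting maps satisfy
$$F_i\circ\tau=\phi_z,\qquad F_i\circ\tau'=\phi_{z'},\qquad F_{i'}\circ\tau=F_{i'}\circ\tau'\quad(i'\ne i).$$
So the $i$-th encoder must send different messages whenever $\|\phi_z-\phi_{z'}\|>2\varepsilon$.

Choose the $z_{v,j}$ freely at the $V$ nodes of depths $1,\ldots,K$. Extend each choice to a marking such that, for every node $u$ of depth $K+1$, each of $u0,u00,\ldots$ is marked exactly when $u$ is.

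Suppose that two choices first differ at a node of depth $l\le K$. The terms with index below $l$ agree, and some child $u$ of this node is marked in only one of the two choices. If $l<K$, the functions differ on $u$ by at least
$$\kappa b^{-l}-\theta_{l+1}=(b-2)\theta_{l+1}\ge\theta_K.$$
If $l=K$, they differ on $u0^m$ by at least $\theta_K-2\theta_{K+m+1}$, for every $m$. In both cases their distance is at least $\theta_K>2\varepsilon$.

There are $2^{(M+1)2^{M-1}V}$ choices, so every encoder needs at least $(M+1)2^{M-1}V$ bits. Summing over $i$ and comparing with (5) proves the first inequality. The same separated family shows that $N_{\rm joint}(\varepsilon)\ge V$. Finally, $N_{\rm sep}\le MN_{\rm joint}$, because each task can use its own coordinate of a joint codebook. ∎

## 5 Conclusion

For tasks that share a Rademacher-Haar feature, a common decoder secures essentially the whole saving in description length. Each task can be quantized and encoded alone, and the redundant bits lie at positions that can be fixed in advance. This holds for arbitrary bounded heads with a trade-off of optimal order between accuracy and length. It holds without any loss for the Sawtooth-Walsh class. The cause is the $2$-group structure of the feature, and the $b$-adic example shows that a shared feature with orthogonal heads does not suffice.

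Two questions remain open. We do not know whether $N_{\rm dist}(\varepsilon)\le C\,N_{\rm joint}(\varepsilon)$ holds for arbitrary heads at the same accuracy with an absolute constant $C$. We also do not know whether Theorem 6(a) has an analogue in a fixed base $b\ge3$ with constants independent of $M$. Theorem 14 does not decide this, since its base grows with the number of tasks.
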